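\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\frA}{\mathfrak{A}}
\newcommand{\frC}{\mathfrak{C}}
\newcommand{\frG}{\mathfrak{G}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
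\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\title{How ambiguous is a sampled spectrogram? The ambiguity classes of Gabor phase retrieval on fine lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The magnitudes of the Gabor transform on a lattice do not determine every square-integrable signal, and the signals for which recovery fails are known to be dense. Here, we ask what the set of all signals with given magnitudes can look like, and we answer this question for sufficiently fine lattices. Modulo global phase, this set is always compact and totally disconnected, so that no signal can be deformed continuously without changing its measurements. There is no other topological restriction: every non-empty closed subset of the Cantor set occurs, and each occurs for a dense set of signals.
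\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, Gabor transform, lattice sampling, exponential series, logarithmic capacity
\end{IEEEkeywords}

\section{Introduction}

In a phase retrieval problem without a unique solution, one would like to know all solutions. For the Fourier transform of finitely supported sequences, this is classical: the solutions arise from one another by flipping irreducible factors of a polynomial \cite{bruck1979,hayes1982}. We consider the corresponding question for the \emph{Gabor transform} of $f \in L^2(\bbR)$,
\begin{equation*}
\calG f(x,\omega) := 2^{1/4} \int_\bbR f(t) \rme^{-\pi(t-x)^2} \rme^{-2\pi\rmi t\omega} \,\rmd t,
\end{equation*}
when $|\calG f|$ is known on a lattice\footnote{All lattices in this paper have rank two. The \emph{density} of a lattice is the reciprocal of its covolume.} $\Lambda \subset \bbR^2$.

\subsection{Prior arts: Examples and counterexamples in sampled Gabor phase retrieval}

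We write $f \sim g$ if $f = \rme^{\rmi\alpha} g$ for some $\alpha \in \bbR$, and we equip $L^2(\bbR)/{\sim}$ with the metric $\min_\alpha \|f - \rme^{\rmi\alpha} g\|_2$.

\begin{definition}[Ambiguity classes]
The \emph{ambiguity class} of $f \in L^2(\bbR)$ on $\Lambda$ is the metric space
\begin{equation*}
\frA(f,\Lambda) := \{ g \in L^2(\bbR) : |\calG g| = |\calG f| \mbox{ on } \Lambda \}/{\sim}.
\end{equation*}
For a topological space $K$, we denote by $\frC_K(\Lambda)$ the set of all $f$ whose ambiguity class is homeomorphic to $K$.
\end{definition}

A signal is called a \emph{counterexample} if its ambiguity class has more than one point. Counterexamples exist on every lattice \cite{alaifari2022}. They can be obtained by conjugating the coefficients in a sum of shifts of one function, and this works for every window \cite{grohs2022}. Alaifari, Bartolucci and Wellershoff \cite{alaifari2023} proved that the counterexamples are dense in $L^2(\bbR)$ and that the Gaussian is not one of them on $a\bbZ^2$ when $a<1$ (see also \cite{alaifari2022connection}). Wellershoff \cite{wellershoff2025} then showed that finite sums of Hermite functions have one-point ambiguity classes whenever the density exceeds one. For suitable irregular sampling sets, all ambiguity classes are points \cite{grohs2025,dedios2026}.

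These results decide whether an ambiguity class is a point. More is known if the magnitudes are given on equidistant parallel lines: by Schwarz reflection, zeros can then only be exchanged with their mirror images, which leads to a classification \cite{wellershoff2024}. Agreement on a lattice does not permit this reflection argument. To our knowledge, it has not been decided for any lattice which spaces occur as ambiguity classes.

\subsection{Our contributions}

Let $\Lambda_0$ be a lattice and let $\Lambda = a\Lambda_0$ with $a>0$ sufficiently small. We show that \emph{$\frC_K(\Lambda)$ is dense in $L^2(\bbR)$ if $K$ is non-empty, compact, metrisable and totally disconnected, and that it is empty otherwise}.

The first half (Theorem~\ref{thm:dense}) holds on every lattice of density greater than one. On such lattices, the density statements of \cite{wellershoff2025} and \cite{alaifari2023} follow by letting $K$ have one and two points, respectively. The signals with exactly seventeen solutions are dense too, as are those with countably infinitely many solutions and those with a Cantor set of solutions. The second half (Theorem~\ref{thm:rigid}) applies to all signals in $L^2(\bbR)$. It is false on every lattice of density less than two. We do not determine the density at which it starts to hold.

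Both halves rest on a division theorem for exponential series (Proposition~\ref{prop:division}). It resembles Ritt's theorem that an entire quotient of two exponential sums is an exponential sum \cite{ritt1929}, and its proof borrows the contact points of the Alexandrov--Bakelman--Pucci method \cite{caffarelli1995}. For the first half, we combine it with the conjugation of coefficients from \cite{alaifari2022,grohs2022}, the flipping of factors from \cite{bruck1979,hayes1982} and the idea in \cite{alaifari2023} of multiplying a polynomial by a function close to one. For the second half, we use fast rational approximation in the spirit of Gonchar \cite{gonchar1972} together with Remez inequalities, which were applied to Gabor phase retrieval in \cite{dedios2026}.

\subsection*{Notation}

The closed disc of radius $r$ about the origin is $D_r$ and its indicator function is $\one_r$. Zeros are counted with multiplicity, and $z \cdot w := \operatorname{Re}(\overline z w)$. For $s>0$, we let
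\begin{equation*}
\|H\|_s := \sup_{z \in \bbC} |H(z)| \rme^{-s|z|^2}.
\end{equation*}
An entire function $H$ is of \emph{minimal type} if $\|H\|_s<\infty$ for all $s>0$. For $t>0$, the \emph{Fock space} $\calF_t$ consists of the entire functions $H = \sum h_n z^n$ for which
\begin{equation*}
\|H\|_{\calF_t}^2 := t\int_\bbC |H(z)|^2 \rme^{-\pi t|z|^2}\,\rmd z = \sum_{n \geq 0} \frac{n!\,|h_n|^2}{(\pi t)^n}
\end{equation*}
is finite. Its reproducing kernel at $w$ is $z \mapsto \rme^{\pi t \overline w z}$, so that $\|H\|_{\pi t/2} \leq \|H\|_{\calF_t}$.

\section{The relation between the Gabor transform and exponential series}\label{sec:relation}

The Bargmann transform $\calB : L^2(\bbR) \to \calF_1$ is unitary and satisfies $|\calG f(x,-\omega)| = |\calB f(z)| \rme^{-\pi|z|^2/2}$ for $z = x + \rmi\omega$ \cite{grochenig2001}. If the sampling lattice has covolume $b^2$, we identify $(x,\omega)$ with $(x-\rmi\omega)/b$ and $f$ with $F(z) := \calB f(bz)$. Then,
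\begin{equation*}
|F(z)| \leq \|f\|_2\, \rme^{\tau|z|^2}, \qquad \tau := \pi b^2/2.
\end{equation*}
In all proofs and auxiliary statements, \emph{$\Lambda \subset \bbC$ denotes the rescaled lattice, which has covolume one}. The positive constants $c$ and $C$ depend only on this lattice and may change from line to line. The original density exceeds one exactly when $\tau<\pi/2$. For $a\Lambda_0$, the rescaled lattice is independent of $a$ while $\tau \to 0$ as $a \to 0$.

Since $\operatorname{Im}(\overline\nu\lambda) \in \bbZ$ for $\nu,\lambda \in \Lambda$, the exponentials
\begin{equation*}
E_\nu(z) := \rme^{\pi\overline\nu z}, \qquad \nu \in \Lambda,
\end{equation*}
are real on $\Lambda$. Note that $E_\nu$ is the reproducing kernel of $\calF_t$ at $\nu/t$. The sampling and interpolation theorems of Seip and Wallst\'en \cite{seip1992,seipwallsten1992} therefore contain the following result.

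\begin{theorem}\label{thm:seip}
Let $0<s<\pi/2$ and $0<t<1$.
\begin{enumerate}
\item If $H$ is entire and $\|H\|_s<\infty$, then
\begin{equation}\label{eq:sampling}
\|H\|_s \leq C_s \sup_{\lambda\in\Lambda} |H(\lambda)|\rme^{-s|\lambda|^2}.
\end{equation}
\item On $\calF_t$, the quantity $\sum_{\lambda \in \Lambda} |H(\lambda)|^2\rme^{-\pi t|\lambda|^2}$ is comparable to $\|H\|_{\calF_t}^2$.
\item The functions $\rme^{-\pi|\nu|^2/(2t)}E_\nu$, $\nu \in \Lambda$, form a Riesz sequence in $\calF_t$.
\end{enumerate}
\end{theorem}

We let $\calH := \calF_{1/10}$ and call the elements of the closed span $\calE \subset \calH$ of the $E_\nu$ \emph{exponential series}. If $B = \sum b_\nu E_\nu \in \calE$, then
\begin{equation*}
B^* := \sum \overline{b_\nu} E_\nu \in \calE \quad \mbox{and} \quad B^* = \overline B \mbox{ on } \Lambda.
\end{equation*}
Given $F$, we write $\frG$ for the set of $G \in \calF_{b^2}$ with $|G| = |F|$ on $\Lambda$. The ambiguity class of $f$ is then $\frG/{\sim}$.

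\begin{lemma}\label{lem:compact}
Let $\tau<\pi/2$. Then, $\frG$ is compact, and its topology is that of locally uniform convergence. If $F$ is of minimal type, then so is every $G \in \frG$.
\end{lemma}

\begin{proof}
The sequences in $\ell^2(\Lambda)$ with prescribed magnitudes form a compact set, so $\frG$ is compact by item~2 of Theorem~\ref{thm:seip}. Any weaker Hausdorff topology on $\frG$ thus agrees with the norm topology. For the last claim, fix $s \in (\tau,\pi/2)$. Inequality~\eqref{eq:sampling} gives $\|G(\lambda+\cdot)\|_s \leq C_s\|F\|_\epsilon \rme^{2\epsilon|\lambda|^2}$ for all $\lambda \in \Lambda$ and $0<\epsilon\leq s/2$.
\end{proof}

We will repeatedly divide out zeros by means of the following standard estimate.

\begin{lemma}\label{lem:factor}
Let $H$ be entire with $\max_{D_{4r}}|H| \leq \rme^T$ and $\max_{D_r}|H| \geq \rme^{-T}$. Then, $H$ has $n \leq CT$ zeros $p_1,\dots,p_n$ in $D_{3r}$ and
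\begin{equation}\label{eq:factor}
\Big| \log|H(z)| - \sum_{j=1}^n \log\frac{|z-p_j|}{r} \Big| \leq CT, \quad z \in D_{2r}.
\end{equation}
If an entire function $H_1$ vanishes at $p_1,\dots,p_n$, then $|H_1/H| \leq \rme^{CT}\max_{D_{4r}}|H_1|$ on $D_{2r}$.
\end{lemma}

\begin{proof}
On $D_r$, the Blaschke factors of $D_{4r}$ with zeros in $D_{3r}$ are bounded by a constant less than one. This bounds $n$. The product $\prod_j|z-p_j|/r$ is at least one on $\partial D_{4r}$ and at most $4^n$ on $D_r$. Hence, the function inside the absolute value in \eqref{eq:factor}, which is harmonic on $D_{3r}$, is at most $T$ there and at least $-CT$ somewhere in $D_r$. Harnack's inequality gives \eqref{eq:factor}. The last claim follows from \eqref{eq:factor} and the maximum principle.
\end{proof}

In particular, an entire quotient of two functions of minimal type is of minimal type.

\section{Exponential series admit a division theorem}\label{sec:division}

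Let $G \in \frG$ and let $Q \in \calE$ vanish at the zeros of $F$ in some region. Then, $X := (Q/F)\,G$ is holomorphic in that region, and at its lattice points we have
\begin{equation}\label{eq:relation}
\overline X G = \overline{(Q/F)}\,|F|^2 = Q^*F.
\end{equation}
In this section, we show that such a relation forces $X$ to be almost an exponential series. Our strategy is to design an operator $\calL$ that measures the distance to $\calE$ and to prove that $\calL X$ is small.

We use the modified Weierstrass function $\sigma$ of $\Lambda$ \cite{perelomov1971,grochenig2009}. It is entire, has simple zeros exactly on $\Lambda$, and satisfies $\sigma'(0) = 1$ as well as
\begin{equation*}
\sigma(z+\nu) = \pm\rme^{\pi|\nu|^2/2}E_\nu(z)\sigma(z), \qquad \nu \in \Lambda.
\end{equation*}
Thus, $|\sigma(z)| \geq c\rme^{\pi|z|^2/2}$ outside small discs of a fixed radius about the lattice points. The numbers $\gamma_\nu := 1/\sigma'(\nu) = \pm\rme^{-\pi|\nu|^2/2}$ obey $\gamma_{\mu+\nu}E_\nu(\mu) = \gamma_\mu\gamma_\nu$. Applying the residue theorem to $H/\sigma$ shows that
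\begin{equation}\label{eq:residue}
\sum_{\nu\in\Lambda}\gamma_\nu H(\nu) = 0
\end{equation}
for entire $H$ of exponential type. We define
\begin{equation*}
\calL H(z) := \sum_{\nu\in\Lambda}\gamma_\nu\overline\nu\, H(z+\nu).
\end{equation*}
For $s \leq 1/2$, the bound $|H| \leq \rme^{s|z|^2}$ implies $|\calL H| \leq C\rme^{2s|z|^2}$. This holds for functions on $\bbC$ and for functions on $\Lambda$.

\begin{lemma}\label{lem:operator}
Let $P \in \bbC[z]$ and $\nu \in \Lambda$. Then, $\calL\overline P = 0$ and
\begin{align}
\calL(E_\nu P)(z) &= \gamma_\nu^{-1}E_\nu(z)\,\calL P(z+\nu), \label{eq:shift}\\
\dist_\calH(P,\calE) &\leq C\|\calL P\|_{1/100}. \label{eq:distance}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows by conjugating \eqref{eq:residue}. Shifting the summation index turns the left-hand side of \eqref{eq:shift} into
\begin{equation*}
\gamma_\nu^{-1}E_\nu(z)\sum_{\mu\in\Lambda}\gamma_\mu(\overline\mu+\overline\nu)P(z+\nu+\mu),
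\end{equation*}
and the part containing $\overline\nu$ vanishes by \eqref{eq:residue}.

To prove \eqref{eq:distance}, we first expand $\sigma$. By \eqref{eq:residue}, the function $\Theta(z,w) := \sum\gamma_\nu\rme^{\pi(\overline\nu z+\nu w)}$ vanishes when $z \in \Lambda$ or $\overline w \in \Lambda$. Moreover, $|\Theta| \leq C\rme^{\pi|z+\overline w|^2/2}$. Hence, the quotient of $\Theta$ by $\sigma(z)\overline{\sigma(\overline w)}\rme^{\pi zw}$ is entire. It is bounded away from these zeros, and thus everywhere by the maximum principle, so it is constant. The constant is not zero because $\Theta(z,-\overline z)$ is a non-trivial Fourier series. Differentiating at $w=0$, we find that
\begin{equation*}
\Sigma := \sum_{\nu\in\Lambda}\gamma_\nu\nu E_\nu
\end{equation*}
is a non-zero multiple of $\sigma$.

Now, let $H \in \calH$ be a unit vector orthogonal to $\calE$. Then, $H(10z)$ vanishes on $\Lambda$ and is bounded by $\rme^{5\pi|z|^2}$. So, $H(10z) = \Sigma(z)H_1(z)$ with $\|H_1\|_{5\pi} \leq C$. We pair a polynomial with an entire function by
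\begin{equation*}
\Big[\sum p_nz^n,\sum h_nz^n\Big] := \sum n!\,\pi^{-n}p_n\overline{h_n}.
\end{equation*}
From $[P,\pi zH_1] = [P',H_1]$, we get $[P,E_\nu H_1] = [P(\cdot+\nu),H_1]$. Therefore,
\begin{equation*}
(P,H)_\calH = [P,\Sigma H_1] = [\calL P,H_1].
\end{equation*}
By the Cauchy--Schwarz inequality, the magnitude of this is at most $\|\calL P\|_{\calF_{1/20}}\|H_1\|_{\calF_{20}} \leq C\|\calL P\|_{1/100}$.
\end{proof}

For the rest of this section, we fix $s := 1/1000$. If $X$ is holomorphic near $D_{2R}$, we let $X_R$ be the sum of its Taylor terms of degree less than $m := \lfloor 2sR^2\rfloor$. Cauchy's estimates give $|X_R-\one_RX| \leq 2(|z|/R)^m\max_{D_{2R}}|X|$ on $\bbC$. Since $y \leq \rme^{(y^2-1)/2}$ for $y \geq 0$, it follows that
\begin{equation}\label{eq:taylor}
|X_R-\one_RX| \leq C\rme^{s(|z|^2-R^2)}\max_{D_{2R}}|X| \quad \mbox{on } \bbC.
\end{equation}

\begin{proposition}\label{prop:division}
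There are $\kappa,\beta,R_0>0$, depending only on $\Lambda$, with the following property. Let $R \geq R_0$ and let $G,J$ be entire with
\begin{equation*}
|G|,|J| \leq \rme^{\beta(R^2+|z|^2)}, \qquad \max_{D_R}|G| \geq \rme^{-\beta R^2}.
\end{equation*}
Let $X$ be holomorphic near $D_{2R}$ with $|X| \leq \rme^{\beta R^2}$ on $D_{2R}$, and suppose that $\overline XG = J$ on $\Lambda\cap D_R$. Then,
\begin{equation}\label{eq:close}
\dist_\calH(X_R,\calE) \leq C\rme^{-\kappa R^2},
\end{equation}
and every zero $q$ of $G$ satisfies
\begin{equation}\label{eq:zeros}
|J(q)| \leq \rme^{|q|^2-\kappa R^2/2}.
\end{equation}
\end{proposition}

\begin{proof}
We will choose a large constant $L$, then $\kappa$ small, then $\beta \leq \kappa/4$ small and finally $R_0$ large. The constants $C$ in this proof are independent of these choices. Let $u := 1/100$ and consider the polynomial $Z := \calL X_R$. By \eqref{eq:distance}, inequality~\eqref{eq:close} follows once we have ruled out that
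\begin{equation}\label{eq:assumption}
\|Z\|_u > \rme^{-\kappa R^2}.
\end{equation}
So, let us assume \eqref{eq:assumption}.

\emph{Step 1: Contact points.} Enumerate the points of $L(\bbZ+\rmi\bbZ)$ in $D_{\sqrt\kappa R}$ as $w_1,\dots,w_N$, where $N \geq \kappa R^2/L^2$. Let $x_j$ maximise $\log|Z(z)|-u|z-w_j|^2$ and call the maximum $m_j$. By \eqref{eq:taylor},
\begin{equation*}
\log|Z(z)| \leq C+\beta R^2+u|z|^2/5.
\end{equation*}
Together with \eqref{eq:assumption}, this shows that $|Z| \geq \rme^{-\kappa R^2}$ at some point of $D_{C\sqrt\kappa R}$. Testing with this point and using the upper bound again, we obtain
\begin{equation}\label{eq:localised}
|m_j| \leq C\kappa R^2, \qquad |x_j| \leq C\sqrt\kappa R.
\end{equation}
We claim that
\begin{equation}\label{eq:lipschitz}
|w_i-w_j| \leq 24|x_i-x_j|.
\end{equation}
Indeed, $q_i(z) := m_i+u|z-w_i|^2$ majorises $\log|Z|$ with equality at $x_i$. Since $\log|Z|$ is subharmonic, the mean of $q_i-\log|Z|$ over the circle $|z-x_i| = r$ is at most $ur^2$. The same then holds for $\max\{q_i-q_j,0\}$. The function $q_i-q_j$ is affine, has slope $2u|w_i-w_j|$ and is non-negative at $x_j$. If $r>4|x_i-x_j|$, it is therefore at least $ur|w_i-w_j|/2$ on a third of the circle. This gives $|w_i-w_j| \leq 6r$ and proves \eqref{eq:lipschitz}.

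\emph{Step 2: A lower bound.} Choose $\nu_j = x_j/2+e_j \in \Lambda$ with $|e_j| \leq C$ and set $z_j := x_j/2-e_j$. For large $L$, the $\nu_j$ are distinct by \eqref{eq:lipschitz}. We show that every $A = \sum a_jE_{\nu_j}$ with $\max|a_j| = 1$ satisfies
\begin{equation}\label{eq:lower}
\max_i|\calL(AX_R)(z_i)| \geq \rme^{-C\kappa R^2}.
\end{equation}
Let $h := \log|Z|+\pi|z|^2/2$. According to \eqref{eq:shift},
\begin{equation*}
\rme^{\pi|z_i|^2/2}\calL(AX_R)(z_i) = \sum_jM_{ij}a_j, \quad |M_{ij}| = \rme^{h(z_i+\nu_j)}.
\end{equation*}
With $g_j := \pi x_j+2u(x_j-w_j)$, the choice of $x_j$ means that
\begin{equation*}
h(x_j+y) \leq h(x_j)+g_j\cdot y+(\tfrac\pi2+u)|y|^2, \quad y \in \bbC.
\end{equation*}
Put $d := (x_j-x_i)/2$ and $e := e_j-e_i$. Then, $z_i+\nu_j$ equals both $x_i+d+e$ and $x_j-d+e$. Averaging the two resulting bounds yields
\begin{multline*}
h(z_i+\nu_j) \leq \tfrac12(h(x_i)+h(x_j))-\tfrac12(g_j-g_i)\cdot d\\
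+\tfrac12(g_i+g_j)\cdot e+(\tfrac\pi2+u)(|d|^2+|e|^2).
\end{multline*}
By \eqref{eq:lipschitz}, we have $|g_j-g_i-2\pi d| \leq 100u|d|$. In particular, $\tfrac12(g_i+g_j)\cdot e$ differs from $g_j\cdot e_j-g_i\cdot e_i$ by at most $C|d|$. Set
\begin{equation*}
\phi_i := \tfrac12h(x_i)-g_i\cdot e_i, \qquad \psi_j := \tfrac12h(x_j)+g_j\cdot e_j.
\end{equation*}
Since $-\pi/2+51u<-1$, we arrive at
\begin{equation*}
|M_{ii}| = \rme^{\phi_i+\psi_i}, \qquad |M_{ij}| \leq \rme^{\phi_i+\psi_j-|d|^2+C|d|+C}.
\end{equation*}
The points $x_j$ are $L/24$-separated. We can thus fix $L$ so large that $\sum_{j\neq i}|M_{ij}|\rme^{-\phi_i-\psi_j} \leq 1/2$ for all $i$. If $i$ maximises $|a_i|\rme^{\psi_i}$, then
\begin{equation*}
\Big|\sum_jM_{ij}a_j\Big| \geq \tfrac12\rme^{\phi_i}\max_j|a_j|\rme^{\psi_j}.
\end{equation*}
By \eqref{eq:localised}, all of $|\phi_i|$, $|\psi_j|$ and $|z_i|^2$ are at most $C\kappa R^2$. This proves \eqref{eq:lower}.

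\emph{Step 3: An upper bound.} By Lemma~\ref{lem:factor}, $G$ has at most $C\beta R^2$ zeros in $D_{3R}$. This is less than $N$ if $\beta$ is small. We may hence choose $A$ in Step~2 such that $A^*$ vanishes at all of these zeros. Both $A$ and $A^*$ are bounded by $\rme^{C\sqrt\kappa(R^2+|z|^2)}$. By Lemma~\ref{lem:factor}, the function $Y := (A^*/G)J$ is bounded by $\rme^{C\sqrt\kappa R^2}$ on $D_{2R}$. On $\Lambda\cap D_R$, we have $Y = A^*\overline X = \overline{AX}$. If $\kappa$ is small, applying \eqref{eq:taylor} to $X$ and $Y$ therefore gives
\begin{equation*}
|AX_R-\overline{Y_R}| \leq \rme^{2s|z|^2-sR^2/2} \quad \mbox{on } \Lambda.
\end{equation*}
We apply $\calL$, use $\calL\overline{Y_R} = 0$ and conclude from \eqref{eq:sampling} that
\begin{equation*}
\|\calL(AX_R)\|_{4s} \leq C\rme^{-sR^2/2}.
\end{equation*}
For small $\kappa$, this contradicts \eqref{eq:lower}. We have proven \eqref{eq:close}.

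\emph{Step 4: The zeros of $G$.} By \eqref{eq:close} and \eqref{eq:taylor}, some $B \in \calE$ satisfies $|B-\one_RX| \leq C\rme^{|z|^2/6-\kappa R^2}$ on $\bbC$. On $\Lambda$, the function
\begin{equation*}
J-GB^* = (1-\one_R)J+G\,\overline{(\one_RX-B)}
\end{equation*}
is thus bounded by $C\rme^{|z|^2-3\kappa R^2/4}$. By \eqref{eq:sampling}, a bound of this form holds on all of $\bbC$. Evaluating at $q$ gives \eqref{eq:zeros}.
\end{proof}

\begin{corollary}\label{cor:division}
Let $X$, $G \neq 0$ and $J$ be of minimal type. If $\overline XG = J$ on $\Lambda$, then $X \in \calE$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:division} applies for all large $R$, and $X_R \to X$ in $\calH$ as $R \to \infty$.
\end{proof}

\section{Every closed subset of the Cantor set is an ambiguity class}\label{sec:dense}

In a product of exponential sums, we may replace any factor $A$ by $A^*$ without changing the magnitudes on $\Lambda$. Now, suppose that two factors $A_1$ and $A_2$ share a zero $p$ at which $A_1^*$ and $A_2^*$ do not vanish. In $A_1A_2/(z-p)$, we may still flip either factor, but flipping both creates a pole. Shared zeros thus impose logical clauses on the flips. We will use infinitely many such clauses to describe $K$, and Corollary~\ref{cor:division} will show that there are no further solutions.

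\begin{theorem}\label{thm:dense}
Let $\Lambda \subset \bbR^2$ be a lattice of density greater than one and let $K$ be a non-empty, compact, metrisable and totally disconnected space. Then, $\frC_K(\Lambda)$ is dense in $L^2(\bbR)$.
\end{theorem}

It will be helpful to view exponential series as functions of two variables. Fix a basis $\lambda_1,\lambda_2$ of $\Lambda$ and let $\bbS \simeq (\bbC\setminus\{0\})^2$ be the group of homomorphisms $\xi:\Lambda\to\bbC\setminus\{0\}$. The formula $\iota(z)(\nu) := E_\nu(z)$ embeds $\bbC$ in $\bbS$. We have $\overline{\iota(z)} = \iota(z')$ only if $z = z' \in \Lambda$. Each $B = \sum b_\nu E_\nu \in \calE$ defines a holomorphic function
\begin{equation*}
\widehat B(\xi) := \sum b_\nu\xi(\nu), \qquad \xi \in \bbS,
\end{equation*}
with $\widehat B\circ\iota = B$. The operation $B \mapsto B^*$ corresponds to $\Phi^*(\xi) := \overline{\Phi(\overline\xi)}$.

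The coefficients of a product of two elements of $\calE$ are $O(\rme^{-5\pi|\nu|^2/2})$. Item~3 of Theorem~\ref{thm:seip}, with $t = 1/2$, therefore shows that
\begin{equation}\label{eq:lift}
B_1B_2 = B_3B_4 \implies \widehat B_1\widehat B_2 = \widehat B_3\widehat B_4
\end{equation}
for $B_1,\dots,B_4 \in \calE$.

We may assume that $K$ is a closed subset of $\{0,1\}^{\mathbb{N}}$. Let $\mathcal{T}$ be the tree of finite initial segments of elements of $K$. We impose the following \emph{clauses} on $x \in \{0,1\}^{\mathcal{T}}$. The first is that $x_t = 1$ for the root $t$. In addition, every node $t$ has at most four clauses:
\begin{itemize}
\item $x_t = 0$, or $x_{t'} = 1$ for some child $t'$ of $t$;
\item for each child $t'$ of $t$: $x_t = 1$ or $x_{t'} = 0$;
\item if $t$ has two children $t',t''$: $x_{t'} = 0$ or $x_{t''} = 0$.
\end{itemize}
The solutions are the indicator functions of the infinite branches of $\mathcal{T}$. They form a space $K'$ homeomorphic to $K$. We enumerate the nodes as $t_1,t_2,\dots$, with parents before children, and we number the clauses by positive integers.

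\begin{lemma}\label{lem:factors}
Let $0<\epsilon<1$. There are distinct points $p_n \notin \Lambda$ with $|p_n| \geq \rme^n/\epsilon$ and finite exponential sums $A_t^0$ and $A_t^1 = (A_t^0)^*$, $t \in \mathcal{T}$, with the following properties.
\begin{enumerate}
\item All frequencies lie in a finite set depending only on $\Lambda$. The coefficients of $A_{t_n}^0-1$ have $\ell^1$-norm at most $\epsilon\exp(-2^n)$.
\item The Laurent polynomials $\widehat A_t^e$ are irreducible and define distinct curves. No $A_t^e$ vanishes at a lattice point.
\item $A_t^e(p_n) = 0$ exactly when $x_t = e$ is one of the alternatives in the $n$-th clause.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\calV$ be the span of the $E_{i\lambda_1+j\lambda_2}$ with $|i|,|j| \leq 3$. We identify it with the $49$-dimensional space of forms of bidegree $(6,6)$. The reducible forms make up a set of dimension $43$, and any five distinct points of $\bbS$ impose independent linear conditions on $\calV$. An irreducible element has at least two terms, so it has infinitely many zeros in $\bbC$ by Hadamard's factorisation theorem.

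Take at most three points of $\bbC\setminus\Lambda$ and require at each of them that either $A$ or $A^*$ vanishes. This means that $\widehat A$ vanishes at prescribed points $\xi_i \in \bbS$, which defines a subspace $\calV' \subset \calV$ of dimension at least $46$. Given a countable subset of $\bbC$, almost every $A \in \calV'$ has the following three properties: $\widehat A$ is irreducible; $A$ and $A^*$ have no zeros in the countable set other than the required ones; and $A$ and $A^*$ have no common zero. To see the last property, discard the lattice points and the prescribed points, which are covered by the second property. For the remaining $z$, the equations $A(z) = A^*(z) = 0$ define a submanifold of real codimension four in $\calV'\times\bbC$. Its projection to $\calV'$ is a null set.

If the prescribed points are far from the origin, then $|\xi_i(\mu_i)|$ is large for suitable $\mu_i \in \{\pm\lambda_1,\pm\lambda_2\}$. The element $\prod_i(1-E_{\mu_i}/\xi_i(\mu_i))$ of $\calV'$ is then close to $1$. Thus, $A$ can be chosen as close to $1$ as we like by moving the points far enough out.

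We now proceed recursively and maintain the condition that two different factors $A_t^e$ only have common zeros at points $p_n$ chosen so far. First, choose a distant point for the clause at the root, and choose the factor of the root as above. Then, treat the nodes $t = t_1,t_2,\dots$ in order. To a clause of $t$ containing the alternative $x_t = e$, assign a new and sufficiently distant zero of $A_t^e$. No other factor chosen so far vanishes there. To the remaining clause of $t$, if there is one, assign a distant point outside $\Lambda$ at which no factor chosen so far vanishes. Each child of $t$ occurs in at most three of these clauses. We choose the factors of the children one after the other as above. The countable set consists of $\Lambda$, the points chosen so far and the zeros of all earlier factors.

Items 1 and 3 hold by construction. The curves in item~2 are distinct because two different factors have only finitely many common zeros in $\bbC$.
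\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The polynomials without zeros in $\Lambda$ are dense in $\calF_{b^2}$. Let $P$ be one of them and take $\epsilon$ in Lemma~\ref{lem:factors} so small that $P(p_n) \neq 0$ for all $n$. For $x \in \{0,1\}^{\mathcal{T}}$, define
\begin{equation*}
A_x := \prod_{t\in\mathcal{T}}A_t^{x_t}, \quad \Pi := \prod_{n\geq1}\Big(1-\frac z{p_n}\Big), \quad G_x := \frac{PA_x}{\Pi}.
\end{equation*}
The functions $A_x$ and $\Pi$, and their partial products, are bounded by $\exp(C(1+|z|)\log(2+|z|))$. In particular, $A_x \in \calE$, and $\widehat A_x = \prod_t\widehat A_t^{x_t}$ converges locally uniformly on $\bbS$.

By item~3 of Lemma~\ref{lem:factors}, $G_x$ is entire exactly when $x \in K'$. In this case, Lemma~\ref{lem:factor} bounds each of the norms $\|G_x\|_s$, $s>0$, independently of $x$ and $\epsilon$. As $\epsilon \to 0$, both $A_x$ and $\Pi$ tend to $1$ pointwise. So, $G_x \to P$ in $\calF_{b^2}$ by dominated convergence.

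Fix $y \in K'$ and let $F := G_y$. It remains to show that $\frG/{\sim}$ is homeomorphic to $K'$. For $x \in K'$, we have $G_x \in \frG$ because $|A_x| = |A_y|$ on $\Lambda$. The induced map $K' \to \frG/{\sim}$ is continuous by Lemma~\ref{lem:compact}. It is injective because the functions $\widehat A_x$ have different zero sets. As $K'$ is compact, we only need to prove that it is surjective.

Let $G \in \frG$. By Lemma~\ref{lem:compact}, $G$ is of minimal type. For $j = 1,2$, set
\begin{equation*}
N_j := \prod_{P(p)=0}\big(E_{\lambda_j}-E_{\lambda_j}(p)\big), \qquad Q_j := N_jA_y \in \calE.
\end{equation*}
Then, $Q_j/F = N_j\Pi/P$ is entire. By \eqref{eq:relation} and Corollary~\ref{cor:division}, the functions $X_j := N_j\Pi G/P$ belong to $\calE$. From \eqref{eq:lift}, we get $\widehat N_2\widehat X_1 = \widehat N_1\widehat X_2$. Since $\widehat N_1$ and $\widehat N_2$ have only finitely many common zeros, Hartogs' theorem shows that
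\begin{equation*}
\Phi := \widehat X_1/\widehat N_1 = \widehat X_2/\widehat N_2
\end{equation*}
is holomorphic on $\bbS$. Next, $X_1X_1^* = Q_1Q_1^*$ holds on $\Lambda$, and hence on $\bbC$ by \eqref{eq:sampling}. Another application of \eqref{eq:lift} gives
\begin{equation*}
\Phi\Phi^* = \prod_{t\in\mathcal{T}}\widehat A_t^0\widehat A_t^1.
\end{equation*}
An irreducible algebraic curve is irreducible as an analytic set. So, $\Phi$ has a well-defined order of vanishing along each curve $\widehat A_t^e = 0$. Passing to $\Phi^*$ interchanges the orders for $e=0$ and $e=1$, which therefore add up to one. Consequently, there is an $x \in \{0,1\}^{\mathcal{T}}$ for which $\Phi/\widehat A_x$ is holomorphic and has no zeros.

Composing with $\iota$, we see that $\Pi G/(PA_x)$ is an entire function of minimal type without zeros. It is thus the exponential of an affine function. As it has magnitude one on $\Lambda$, it is a unimodular constant. Hence, $G \sim G_x$, and $x \in K'$ because $G$ is entire.
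\end{proof}

\section{Ambiguity classes are totally disconnected}\label{sec:rigid}

Finally, we show that Theorem~\ref{thm:dense} lists all possibilities when the lattice is fine.

\begin{theorem}\label{thm:rigid}
For every lattice $\Lambda_0 \subset \bbR^2$, there is an $a_0>0$ such that $\frA(f,a\Lambda_0)$ is compact and totally disconnected for all $0<a<a_0$ and all $f \in L^2(\bbR)$.
\end{theorem}

Throughout this section, $\tau$ is small in terms of $\Lambda$ only, whereas ``large'' radii may also depend on $\tau$ and $F$. We may assume that $F \neq 0$ since $\frG = \{0\}$ otherwise. Then, all $G \in \frG$ have the same non-zero magnitude at some lattice point, and the norms $\|G\|_\tau$ are bounded by Lemma~\ref{lem:compact}. For large $r$, Lemma~\ref{lem:factor} thus applies to all $G \in \frG$ with $T = 17\tau r^2$.

The intuition for the proof is that zeros have very little room to move. The set
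\begin{equation*}
\calZ := \{q \in \bbC : G(q) = 0 \mbox{ for some } G \in \frG\}
\end{equation*}
is closed because $\frG$ is compact, and we will bound its logarithmic capacity. We use the following facts \cite{ransford1995}. The number $\log\capa\Gamma$ is the maximum of $\iint\log|z-w|\,\rmd\theta(z)\rmd\theta(w)$ over the probability measures $\theta$ on a compact set $\Gamma$. The maximiser satisfies $\int\log|z-w|\,\rmd\theta(w) \geq \log\capa\Gamma$ for all $z \in \bbC$. A continuum of diameter $d$ has capacity at least $d/4$. The set on which a monic polynomial of degree $n$ has magnitude at most $\eta$ has capacity $\eta^{1/n}$.

\begin{lemma}\label{lem:capacity}
There is a $c>0$ such that, with $\epsilon := \rme^{-c/\sqrt\tau}$, we have $\capa(\calZ\cap D_r) \leq \epsilon r$ for all large $r$.
\end{lemma}

\begin{proof}
Let $R := 2r/\sqrt\kappa$ with $\kappa$ from Proposition~\ref{prop:division}. The function $F$ has at most $C\tau R^2$ zeros in $D_{3R}$. By linear algebra, some
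\begin{equation*}
Q = \sum_{|\nu|\leq C\sqrt\tau R}b_\nu E_\nu, \qquad \max|b_\nu| = 1,
\end{equation*}
vanishes at all of them. We have $|Q|,|Q^*| \leq CR^2\rme^{C\sqrt\tau R|z|}$. For every $G \in \frG$, the function $X := (Q/F)G$ is bounded by $\rme^{C\sqrt\tau R^2}$ on $D_{2R}$ according to Lemma~\ref{lem:factor}. In view of \eqref{eq:relation}, Proposition~\ref{prop:division} applies with $J := Q^*F$. The point is that $J$ does not depend on $G$. Hence, \eqref{eq:zeros} gives
\begin{equation*}
|Q^*F| \leq \rme^{-r^2} \quad \mbox{on } \calZ\cap D_r.
\end{equation*}

By item~3 of Theorem~\ref{thm:seip}, we have $c \leq \|Q^*\|_\calH \leq C\|Q^*\|_{1/10}$. So, $|Q^*(z)| \geq c\rme^{|z|^2/10}$ for some $z$, and the upper bound for $Q^*$ forces $z \in D_r$. We may thus apply Lemma~\ref{lem:factor} to $Q^*$ and to $F$ with $T = C\sqrt\tau r^2$. This yields $n \leq C\sqrt\tau r^2$ points $p_j$ such that
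\begin{equation*}
\prod_{j=1}^n\frac{|q-p_j|}r \leq \rme^{-r^2/2}, \qquad q \in \calZ\cap D_r.
\end{equation*}
Therefore, $\calZ\cap D_r$ is empty or has capacity at most $r\rme^{-r^2/(2n)}$.
\end{proof}

From now on, $G_0,G_1 \in \frG$ represent two points in the same connected component of $\frG/{\sim}$. We want to show that
\begin{equation*}
v := \log|G_1/G_0|
\end{equation*}
vanishes. Let $\calN$ be the set of points within distance one of a zero of $G_0G_1$. For large $\rho$, the set $\calN\cap D_\rho$ has area at most $C\tau\rho^2$ and contains at most $C\tau\rho^2$ lattice points. Outside $\calN$, the function $v$ is close to rational functions.

\begin{lemma}\label{lem:rational}
Let $0<\delta<1/2$ and let $\tau$ be so small that $147\epsilon \leq \delta^4$. For all large $\rho$ and all integers $k \geq 1$, there are a $W \in \bbC[z]$ of degree less than $k$ with $\max_{D_\rho}|W| = 1$ and a real polynomial $V$ on $\bbR^2$ of degree at most $3k$ such that
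\begin{equation*}
\big||W|^2v-V\big| \leq \rho^4\delta^k \quad \mbox{on } D_\rho\setminus\calN.
\end{equation*}
\end{lemma}

\begin{proof}
Let $r := \rho/\delta$. By Lemma~\ref{lem:capacity}, every component $\Gamma$ of $\calZ\cap D_{3r}$ has diameter at most $12\epsilon r<r$. If $\Gamma$ meets $D_{2r}$, it therefore lies in the interior of $D_{3r}$. A component of a compact set is the intersection of the relatively open and closed subsets containing it. So, there is a compact set $\Gamma' \supset \Gamma$ which is open in $\calZ$ and contains no zeros of $G_0G_1$ outside $\Gamma$. By Rouch\'e's theorem, the number of zeros of $G$ in $\Gamma'$ is a locally constant function on $\frG/{\sim}$. Hence, $G_0$ and $G_1$ have equally many zeros in $\Gamma$.

Within each such component, we pair the zeros $p_j$ of $G_0$ with the zeros $q_j$ of $G_1$, and we discard the pairs with $p_j = q_j$. Let us also rescale the plane by $1/r$, so that $D_\rho$ becomes $D_\delta$. The unpaired zeros lie outside $D_2$, and Lemma~\ref{lem:factor} gives
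\begin{equation}\label{eq:dipoles}
v(z) = h(z)+\sum_{j=1}^n\log\Big|\frac{z-q_j}{z-p_j}\Big|,
\end{equation}
where $n \leq Cr^2$ and $h$ is harmonic with $|h| \leq Cr^2$ on $D_1$. Let $\ell_j := |p_j-q_j| \leq 1$ and let $\Delta_j$ be the closed disc with diameter $[p_j,q_j]$. We claim that some monic polynomial $W$ of degree less than $k$ satisfies
\begin{equation}\label{eq:leja}
\ell_j|W| \leq \delta^{2k} \mbox{ on } \Delta_j, \qquad j = 1,\dots,n.
\end{equation}

If $n = 0$, take $W = 1$. Otherwise, we use weighted Leja points. For $i = 1,\dots,k$, choose an index $j(i)$ and a point $\zeta_i \in \Delta_{j(i)}$ which maximise
\begin{equation*}
m_i := \ell_{j(i)}\prod_{i'<i}|\zeta_i-\zeta_{i'}|.
\end{equation*}
Let $\Gamma_i$ be the component containing $p_{j(i)}$ and $q_{j(i)}$. Let $d_i \geq \ell_{j(i)}$ be its diameter and $\theta_i$ its equilibrium measure. For every $z$, we have $|z-\zeta_i| \leq \dist(z,\Gamma_i)+3d_i/2$ and thus
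\begin{align*}
\int\log|z-w|\,\rmd\theta_i(w) &\geq \log\max\{d_i/4,\dist(z,\Gamma_i)\}\\
&\geq \log(|z-\zeta_i|/7).
\end{align*}
Using this twice, we see that $\iint\log|z-w|\,\rmd\theta_i\rmd\theta_{i'}$ is at least $\log(|\zeta_i-\zeta_{i'}|/49)$. For $i = i'$, it is at least $\log(\ell_{j(i)}/4)$. The probability measure $k^{-1}\sum_i\theta_i$ is carried by a set of capacity at most $3\epsilon$. Therefore,
\begin{equation*}
k^2\log(3\epsilon) \geq 2\sum_{i=1}^k\log m_i-k^2\log49.
\end{equation*}
It follows that $m_i \leq (147\epsilon)^{k/2} \leq \delta^{2k}$ for some $i$. Then, $W(z) := \prod_{i'<i}(z-\zeta_{i'})$ satisfies \eqref{eq:leja}.

Let $z \in D_\delta$ have distance at least $1/r$ from the zeros of $G_0G_1$. The points $q_j$ and $p_j$ divide $\partial\Delta_j$ into two half circles. On the one opposite to $z$, the point closest to $z$ is an endpoint. Integrating along this half circle, we find
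\begin{multline*}
|W(z)|^2\log\Big|\frac{z-q_j}{z-p_j}\Big| = \operatorname{Re}\Big(\overline{W(z)}\int_{q_j}^{p_j}\frac{W(\zeta)}{z-\zeta}\,\rmd\zeta\Big)\\
+\operatorname{Re}\Big(\overline{W(z)}\int_{q_j}^{p_j}\frac{W(z)-W(\zeta)}{z-\zeta}\,\rmd\zeta\Big).
\end{multline*}
The second term is independent of the path and is a real polynomial of degree at most $2k$. By \eqref{eq:leja}, the first term has magnitude at most $2r\delta^{2k}|W(z)|$. Moreover, $h$ differs on $D_\delta$ from its Taylor polynomial of degree $k-1$ by at most $Cr^2\delta^k$. As $W$ is monic, we have $\max_{D_\delta}|W| \geq \delta^k$. By \eqref{eq:dipoles}, the function $|W|^2v$ thus differs from a real polynomial of degree at most $3k$ by no more than $Cr^3\delta^k\max_{D_\delta}|W|^2$. We normalise $W$, undo the rescaling and note that $Cr^3 \leq \rho^4$ for large $\rho$.
\end{proof}

We know that $v = 0$ on $\Lambda\setminus\calN$. To propagate this information, we use two Remez inequalities.

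\begin{lemma}\label{lem:remez}
For $\alpha>0$, there is a $C_\alpha \geq 1$ such that every real polynomial $V$ on $\bbR^2$ of degree at most $m \geq 1$ satisfies
\begin{equation*}
\max_{D_\rho}|V| \leq C_\alpha^m\sup_S|V|
\end{equation*}
in each of the following cases: $S \subset D_\rho$ has area at least $\alpha\rho^2$; or $S \subset \Lambda\cap D_\rho$ has at least $\alpha\rho^2$ points and $m \leq \rho/C_\alpha$.
\end{lemma}

\begin{proof}
The first case is due to Brudnyi and Ganzburg \cite{brudnyi1973}. In the second case, use a basis of $\Lambda$ to place $D_\rho$ in a square $[-M,M]^2$, where $M \leq C\rho$, with $S \subset \bbZ^2$. At least $c_\alpha M$ rows contain at least $c_\alpha M$ points of $S$. Among $c_\alpha M$ integers, we can select $m+1$ whose consecutive gaps are at least $g := c_\alpha M/(4m)$. Lagrange interpolation at these nodes has norm at most
\begin{equation*}
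\sum_{j=0}^m\frac{(2M/g)^m}{j!\,(m-j)!} \leq (16\rme/c_\alpha)^m
\end{equation*}
on $[-M,M]$. We apply this along the rows and then along all vertical lines.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Compactness was shown in Lemma~\ref{lem:compact}. We need to prove that $G_0 \sim G_1$ if $\tau$ is small. Let $\rho$ be large, let $k \geq 1$ and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $k \leq c\rho$, for a sufficiently small constant $c$;
\item[(b)] $|v| \leq \delta^{2k}$ on at least half of $D_\rho$, measured by area.
\end{itemize}
We apply Lemma~\ref{lem:rational} with $2k$ in place of $k$. In case~(a), we obtain $|V| \leq \rho^4\delta^{2k}$ at no fewer than $\rho^2$ lattice points of $D_\rho$. In case~(b), we obtain $|V| \leq 2\rho^4\delta^{2k}$ on a subset of $D_\rho$ of area at least $\rho^2$. In both cases, Lemma~\ref{lem:remez} yields $|V| \leq C^k\rho^4\delta^{2k}$ on $D_\rho$. The same lemma, applied to $|W|^2$, shows that $|W|^2 \geq C^{-k}$ on $D_\rho$ outside a set of area at most $\rho^2/200$. We may assume that the area of $\calN\cap D_\rho$ is at most $\rho^2/200$ as well. Hence,
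\begin{equation*}
|v| \leq \rho^4C_1^k\delta^{2k}
\end{equation*}
on $D_\rho$ outside a set of area at most $\rho^2/100$. The constant $C_1 \geq 2$ depends only on $\Lambda$.

We now fix $\delta := 1/(2C_1)$. This determines how small $\tau$ has to be, and thereby $a_0$. Since $\rho^2/100$ is less than half the area of $D_{\rho/8}$, we have shown the following for all $\rho$ beyond some $\rho_0$: if (a) or (b) holds and $2^k \geq \rho^4$, then $|v| \leq \delta^k$ on at least half of $D_{\rho/8}$.

Let $N$ be large. We apply this statement successively with
\begin{equation*}
\rho = 8^j\rho_0, \qquad k = 2^{N+j}, \qquad j = N,N-1,\dots,1.
\end{equation*}
The condition $2^k \geq \rho^4$ holds at every step. At the first step, (a) holds because $4^N \leq c\,8^N\rho_0$. At each later step, (b) is the conclusion of the previous one. In the end, $|v| \leq \delta^{2^{N+1}}$ on at least half of $D_{\rho_0}$. Letting $N \to \infty$, we find that $|G_0| = |G_1|$ on a set of positive area. By real analyticity, this holds on all of $\bbC$, and so $G_0 \sim G_1$.
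\end{proof}

Theorems~\ref{thm:dense} and~\ref{thm:rigid} together identify the ambiguity classes on a sufficiently fine lattice: up to homeomorphism, they are exactly the non-empty closed subsets of the Cantor set.

\begin{remark}[Coarse lattices]
Theorem~\ref{thm:rigid} does not extend to all lattices covered by Theorem~\ref{thm:dense}. Suppose that the sampling lattice has density less than two and split it into the two cosets of a sublattice of index two. This sublattice has density less than one, so its modified Weierstrass function and the translates of that function belong to the Fock space. We obtain linearly independent functions $U_1$ and $U_2$ in the Fock space, each vanishing on one coset. As in the usual argument for the complement property \cite{balan2006}, the magnitude of $U_1+\rme^{\rmi\alpha}U_2$ on the lattice is independent of $\alpha$. The ambiguity class of $U_1+U_2$ therefore contains a circle. We do not know whether density greater than two is enough for total disconnectedness.
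\end{remark}

\begin{thebibliography}{99}

\bibitem{bruck1979}
Yu.~M. Bruck and L.~G. Sodin, ``On the ambiguity of the image reconstruction problem,'' \emph{Opt. Commun.}, vol.~30, pp.~304--308, 1979.

\bibitem{hayes1982}
M.~H. Hayes, ``The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform,'' \emph{IEEE Trans. Acoust. Speech Signal Process.}, vol.~30, pp.~140--154, 1982.

\bibitem{alaifari2022}
R.~Alaifari and M.~Wellershoff, ``Phase retrieval from sampled Gabor transform magnitudes: Counterexamples,'' \emph{J. Fourier Anal. Appl.}, vol.~28, 2022, arXiv:2010.01078.

\bibitem{grohs2022}
P.~Grohs and L.~Liehr, ``On foundational discretization barriers in STFT phase retrieval,'' \emph{J. Fourier Anal. Appl.}, vol.~28, art.~39, 2022.

\bibitem{alaifari2023}
R.~Alaifari, F.~Bartolucci, and M.~Wellershoff, ``Uncovering the limits of uniqueness in sampled Gabor phase retrieval: A dense set of counterexamples in $L^2(\bbR)$,'' arXiv:2307.03940, 2023.

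\bibitem{alaifari2022connection}
R.~Alaifari, F.~Bartolucci, S.~Steinerberger, and M.~Wellershoff, ``On the connection between uniqueness from samples and stability in Gabor phase retrieval,'' arXiv:2205.07013, 2022.

\bibitem{wellershoff2025}
M.~Wellershoff, ``On a dense set of functions determined by sampled Gabor magnitude,'' arXiv:2507.14556, 2025.

\bibitem{grohs2025}
P.~Grohs, L.~Liehr, and M.~Rathmair, ``Phase retrieval in Fock space and perturbation of Liouville sets,'' \emph{Rev. Mat. Iberoam.}, vol.~41, pp.~969--1008, 2025.

\bibitem{dedios2026}
J.~de~Dios~Pont, J.~Greilhuber, L.~Liehr, and M.~A. Taylor, ``Phase retrieval from a uniformly discrete point set,'' arXiv:2609.28341, 2026.

\bibitem{wellershoff2024}
M.~Wellershoff, ``Phase retrieval of entire functions and its implications for Gabor phase retrieval,'' \emph{J. Funct. Anal.}, vol.~286, 2024.

\bibitem{ritt1929}
J.~F. Ritt, ``On the zeros of exponential polynomials,'' \emph{Trans. Amer. Math. Soc.}, vol.~31, pp.~680--686, 1929.

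\bibitem{caffarelli1995}
L.~A. Caffarelli and X.~Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.

\bibitem{gonchar1972}
A.~A. Gonchar, ``A local condition of single-valuedness of analytic functions,'' \emph{Math. USSR-Sb.}, vol.~18, 1972.

\bibitem{grochenig2001}
K.~Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.

\bibitem{seip1992}
K.~Seip, ``Density theorems for sampling and interpolation in the Bargmann--Fock space I,'' \emph{J. Reine Angew. Math.}, vol.~429, pp.~91--106, 1992.

\bibitem{seipwallsten1992}
K.~Seip and R.~Wallst\'en, ``Density theorems for sampling and interpolation in the Bargmann--Fock space II,'' \emph{J. Reine Angew. Math.}, vol.~429, pp.~107--113, 1992.

\bibitem{perelomov1971}
A.~M. Perelomov, ``On the completeness of a system of coherent states,'' \emph{Theoret. Math. Phys.}, vol.~6, pp.~156--164, 1971.

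\bibitem{grochenig2009}
K.~Gr\"ochenig and Yu.~Lyubarskii, ``Gabor (super)frames with Hermite functions,'' \emph{Math. Ann.}, vol.~345, pp.~267--286, 2009.

\bibitem{ransford1995}
T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{brudnyi1973}
Yu.~A. Brudnyi and M.~I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR-Izv.}, vol.~7, pp.~345--356, 1973.

\bibitem{balan2006}
R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, pp.~345--356, 2006.

\end{thebibliography}

\end{document}
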